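\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,a4wide}
\def\E{\operatorname{\mathbf E}\nolimits}
\def\P{\operatorname{\mathbf P}\nolimits}
\def\Pe{P_{\rm e}}

\begin{document}

\begin{center}
{\large\bf The Minimal Error Probability for a BSC with Noiseless Feedback\\
up to a Constant Factor}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}\small
{\bf Abstract}--
For fixed-length transmission over a binary symmetric channel with crossover probability $0<p<1/2$ and noiseless feedback, we find the minimal average error probability up to a factor depending only on $p$. The formula holds for every number of messages $M\ge3$ and every length $n$. For $\ln M\le R_*n$ it reduces to $(M/\sqrt{\ln M})^{\rho_*}(p^{1/3}q^{2/3}+p^{2/3}q^{1/3})^n$, where $q=1-p$ and $R_*,\rho_*$ are explicit positive functions of $p$. The zero-rate theorem of Burnashev, and the reliability function at every rate below capacity, follow by taking logarithms.

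\medskip
{\it Key words:} noiseless feedback, error probability, pre-exponential factor, reliability function.
\end{quotation}

\section{Introduction and Main Results}

One of $M$ equiprobable messages is sent in $n$ uses of the channel ${\rm BSC}(p)$, $0<p<1/2$. Put $q=1-p$ and $z=p/q$. The feedback is noiseless, so at instant $k+1$ a transmission method assigns to each message an input bit that may depend on the past outputs $y^k=(y_1,\ldots,y_k)$. Let $\Pe(M,n,p)$ be the smallest average error probability over all methods and decoders. The reliability function is
$$
F(R,p)=\limsup_{n\to\infty}\frac1n\ln\frac1{\Pe(\lceil e^{Rn}\rceil,n,p)},\qquad F(0,p)=\lim_{R\to0}F(R,p).
$$
Put
$$
\lambda=p^{1/3}q^{2/3}+p^{2/3}q^{1/3},\qquad F_{\rm fb}(p)=-\ln\lambda .
$$
Berlekamp \cite{Ber} showed that $\Pe(3,n,p)\le z^{-1/3}\lambda^n$. The main theorem of Burnashev \cite{Bur22} is a lower bound of the same order for three messages, with the conclusion $F(0,p)=F_{\rm fb}(p)$. Here we obtain matching bounds for all $M\ge3$, with constants independent of both $M$ and $n$.

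For $\rho\ge0$ put $s=1/(1+\rho)$ and $p_s=p^s/(p^s+q^s)$, and consider Gallager's function
$$
E_0(\rho)=\rho\ln2-(1+\rho)\ln(p^s+q^s),\qquad
E_0'(\rho)=\ln2+p_s\ln p_s+(1-p_s)\ln(1-p_s).
$$
We have $E_0'>0$ and $E_0''<0$, and $E_0'(0)$ is the capacity. Since $E_0(0)=0$ and $E_0(\infty)=-\ln(2\sqrt{pq})>F_{\rm fb}(p)>0$, the equations
$$
E_0(\rho_*)=F_{\rm fb}(p),\qquad R_*=E_0'(\rho_*)
$$
define $\rho_*>0$ and $R_*>0$ uniquely. The line $F_{\rm fb}(p)-\rho_*R$ touches the sphere-packing exponent $E_{\rm sp}(R)=\sup_{\rho\ge0}[E_0(\rho)-\rho R]$ at $R=R_*$.

Both this line (for $R\le R_*$) and $E_{\rm sp}(R)$ are classical upper bounds for $F(R,p)$; see \cite{Ber,Dob,SGB} and the account in \cite{NZ}. Lower bounds for $F(R,p)$ were obtained by Zigangirov \cite{Zig70} and Burnashev \cite{Bur88}. The analogous problem of correcting a given fraction of errors was treated in \cite{Ber,Zig76}. Recently Zong \cite{Zong} expressed the feedback exponent of a general discrete memoryless channel; for positive channels the expression is a limit of values of deterministic games. These results concern exponents. The order of the error probability itself is known between the critical rate $E_0'(1)$ and capacity, where feedback does not change it; see Elias \cite{Eli} and Altu\u{g} and Wagner \cite{AW}.

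Throughout, $c$ and $C$ denote positive constants that depend only on $p$ and may change from line to line. We write $X\asymp Y$ if $cY\le X\le CY$. Put
\begin{equation}\label{Psi}
\Psi(M,n,\rho)=\frac{M^{\rho}\,e^{-nE_0(\rho)}}{(\ln M)^{\rho/2}\,\bigl[1+\rho(\rho_*-\rho)\sqrt{\ln M}\,\bigr]},\qquad 0\le\rho\le\rho_* .
\end{equation}
Our main result is the following.

\medskip
{\bf Theorem 1.} {\it Let $0<p<1/2$. For $M\ge3$ and $n\ge1$, let $\rho$ maximize $nE_0(\rho)-\rho\ln M$ over $[0,\rho_*]$. Then
\begin{equation}\label{main}
\Pe(M,n,p)\asymp\Psi(M,n,\rho).
\end{equation}
In particular,}
\begin{equation}\label{low}
\Pe(M,n,p)\asymp\Bigl(\frac{M}{\sqrt{\ln M}}\Bigr)^{\rho_*}\bigl(p^{1/3}q^{2/3}+p^{2/3}q^{1/3}\bigr)^n,\qquad 3\le M\le e^{R_*n}.
\end{equation}

Fix a rate $R$ below capacity, and let $\rho_R$ maximize $E_0(\rho)-\rho R$ over $[0,\rho_*]$. For $M=\lceil e^{Rn}\rceil$ the maximizer in Theorem 1 is $\rho_R+O(1/n)$. This gives the next statement.

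\medskip
{\bf Corollary.} {\it For fixed $0<R<E_0'(0)$ and large $n$, up to factors depending only on $p$ and $R$, the probability $\Pe(\lceil e^{Rn}\rceil,n,p)$ equals
$$
\begin{cases}
n^{-\rho_*/2}\,e^{-n(F_{\rm fb}(p)-\rho_*R)}, & R\le R_*,\\
n^{-(1+\rho_R)/2}\,e^{-nE_{\rm sp}(R)}, & R>R_*.
\end{cases}
$$
Consequently, $F(R,p)=\max_{0\le\rho\le\rho_*}[E_0(\rho)-\rho R]$.}

\medskip
{\it Remark 1.} To our knowledge, \eqref{main} is new for growing $M$ below the critical rate. We make no priority claim for the exponent taken alone: \cite{Zong} mentions an online formalization concerning the BSC, which we have not examined. We do not optimize the constants, and we do not prove that the ratio of the two sides of \eqref{main} has a limit.

{\it Remark 2.} The power of $n$ in the Corollary jumps by $1/2$ at $R_*$, and \eqref{Psi} describes the transition. The reason is as follows. The straight-line argument cuts the block at one instant, using sphere packing before it and three messages after it. For $R\le R_*$ about $\sqrt{\ln M}$ instants are equally good for the cut, and we show that their contributions add up.

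{\it Remark 3.} In \cite{Bur22} the lower bound is stated as $\Pe(3,n,p)\ge\lambda^n/2$. The constant has to depend on $p$. Indeed, three distinct words of length two give $\Pe(3,2,p)\le1-q^2<2p$, while $\lambda^2\sim p^{2/3}$ as $p\to0$. This does not affect the exponent, but we need the constant factor, so we give a different proof of the following form of the bound.

\medskip
{\bf Proposition.} {\it For all $n\ge0$ we have $\Pe(3,n,p)\ge c\lambda^n$.}

\medskip
The upper bound in Theorem 1 comes from an explicit deterministic method.

\medskip
{\bf Theorem 2.} {\it For all $M\ge3$, $n\ge\lceil\log_2M\rceil$ and $0\le\rho\le\rho_*$ we have $\Pe(M,n,p)\le C\,\Psi(M,n,\rho)$.}

\medskip
We use the following notation. Let $d_j(k)$ be the number of instants up to $k$ at which the output differed from the bit assigned to message $j$, and put
$$
w_j(k)=2^kp^{d_j(k)}q^{k-d_j(k)} .
$$
The symbols $\P$ and $\E$ always refer to {\it independent equiprobable outputs}. Under this measure, for any method, $d_j(k+1)-d_j(k)$ is a fair bit independent of $y^k$. For a set $J$ of messages put
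$$
\Delta_J(k)=\sum_{j\in J}w_j(k)-\max_{j\in J}w_j(k),\qquad\Delta_\emptyset=0,
$$
and omit the subscript when $J$ contains all messages. With maximum likelihood decoding, the error probability of a method equals $M^{-1}\E\Delta(n)$. Since $\Delta$ leaves out only one term, for pairwise disjoint sets $J_1,J_2,\ldots$ we have
\begin{equation}\label{super}
\Delta(k)\ge\Delta_{J_1}(k)+\Delta_{J_2}(k)+\ldots
\end{equation}

In \S\,2 we prove the Proposition. The transmission method is constructed in \S\,3 and analyzed in \S\,4. Theorem 1 is proved in \S\,5. One calculation is deferred to the Appendix.

\section{Proof of Proposition}

We construct a submartingale from two parts, one for pairs of messages and one for the triple. Whenever the second part may lose, the first part gains.

Put $f(u,v)=uv/(u+v)\le\min\{u,v\}$ and
$$
f_m(u,v)=\sum_{i=0}^m\binom mi f(p^iq^{m-i}u,\;q^ip^{m-i}v).
$$
These functions are homogeneous of degree one. Hence the mean of $f_m(w_i,w_j)$ after one channel use equals the present value of $f_{m+1}(w_i,w_j)$ if $i$ and $j$ get opposite bits, and that of $f_m(w_i,w_j)$ if they get the same bit. Direct calculation gives
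$$
\varphi(u,v):=f(u,v)-f_1(u,v)=\frac{(q-p)^2u^2v^2}{(u+v)(qu+pv)(pu+qv)}>0 .
$$
Choose $c_1>0$ such that $\varphi(u,v)\ge c_1\sqrt{uv}$ whenever $v/u\in\{1,1/z\}$. The difference $f_m-f_{m+1}$ is the sum defining $f_m$, with $\varphi$ in place of $f$. Let $v=z^gu$ with an integer $g\ge0$. Keeping only the term $i=\lceil(m+g)/2\rceil$, we obtain
\begin{equation}\label{gain}
f_m(u,v)-f_{m+1}(u,v)\ge c_1\sqrt{uv}\,(pq)^{m/2}\binom{m}{\lceil(m+g)/2\rceil}\ge0 .
\end{equation}

Let $W_m$ be an auxiliary sum of $m$ independent steps $\pm1$, where $+1$ has probability $\chi=p^{1/3}q^{2/3}/\lambda>1/2$. Put $Q_m(h)=\Pr\{W_m>h\}$. For $i\equiv m\pmod 2$,
\begin{equation}\label{walk}
\lambda^m\Pr\{W_m=i\}=\binom{m}{(m+i)/2}(pq)^{m/2}z^{-i/6}.
\end{equation}
For the current state of the three messages define
$$
G=(w_1w_2w_3)^{1/3},\qquad h=3\max_id_i-(d_1+d_2+d_3)\ge0,
$$
$$
\Phi_m=\sum_{i<j}f_m(w_i,w_j)+\vartheta\lambda^mG\,Q_m(h),\qquad\vartheta=c_1z^{1/3}/2 .
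$$
We claim that, for any assignment of bits, the mean of $\Phi_m$ after one channel use is at least the present value of $\Phi_{m+1}$. By \eqref{gain} this is true for each term of the first sum. Two cases remain to be checked.

1. One message $i$ gets a bit different from the other two, and $d_i<\max_jd_j$. If the output disagrees with $i$, then $(G,h)$ becomes $(2\lambda\chi G,\,h-1)$. Otherwise it becomes $(2\lambda(1-\chi)G,\,h+1)$. Since $Q_{m+1}(h)=\chi Q_m(h-1)+(1-\chi)Q_m(h+1)$, the last term is preserved in the mean.

2. Otherwise we can number the messages so that $d_1\le d_2\le d_3$ and messages $1,2$ get the same bit. Put $g=d_2-d_1$. Then $0\le g\le h$ and $G=\sqrt{w_1w_2}\,z^{h/6}$. The mean of the new $G$ is at least $\lambda G$, and the new $h$ is at most $h+2$. Also $Q_{m+1}(h)\le Q_m(h-1)$. So the last term loses at most
$$
\vartheta\lambda^{m+1}G\Pr\{h\le W_m\le h+2\}\le2\vartheta z^{-1/3}\sqrt{w_1w_2}\,(pq)^{m/2}\binom{m}{\lceil(m+g)/2\rceil}.
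$$
Here we used \eqref{walk}, $\lambda\le1$, and the fact that at most two values of $W_m$ contribute, both at least $g$. By \eqref{gain}, the pair $1,2$ gains at least this amount. The claim follows.

At instant $n$ we have $\Phi_0\le\sum_{i<j}\min\{w_i,w_j\}\le2\Delta(n)$. At instant $0$ we have $G=1$ and $h=0$. For $n\ge1$ also $Q_n(0)\ge1/4$, since the first step is positive with probability at least $1/2$, and the other steps have a nonnegative sum with probability at least $1/2$. Thus $2\E\Delta(n)\ge\vartheta\lambda^n/4$. For $n=0$ the error probability is $2/3$. $\triangle$

\section{The Transmission Method}

Fix $\rho\in[0,\rho_*]$. All constants below are uniform in $\rho$. Put
$$
\ell=\ln M>1,\qquad\beta=\tfrac12\ln(q/p),\qquad\delta=1-2p_s,\qquad x_0=c_0\sqrt\ell/M,
$$
where $c_0=c_0(p)>0$ is chosen below. The {\it weight} of message $j$ is
$$
x_j(k)=x_0(1+\delta)^{k-d_j(k)}(1-\delta)^{d_j(k)},
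$$
so that
\begin{equation}\label{wx}
w_j(k)=e^{-kE_0(\rho)}\bigl(x_j(k)/x_0\bigr)^{1+\rho}.
\end{equation}
Each channel use multiplies a weight by a factor $\xi=1\pm\delta$ with equiprobable signs. Thus weights are martingales. The numbers $x_0(1+\delta)^{k-d}(1-\delta)^d$, $d\in\mathbb Z$, are called the {\it levels} of instant $k$. They form a geometric progression with ratio $(1-\delta)/(1+\delta)=z^s$.

The parameter $\delta$ ranges over an interval $[\delta_*,q-p]$ with $\delta_*>0$. Hence there is $a=a(p)\in(0,1)$ such that
\begin{equation}\label{a}
\E\xi^{3/4}\le1-a,\qquad a\le D:=\E(\xi\ln\xi)=E_0'(\rho)\le1 .
\end{equation}
We also put
$$
\mu=\lambda e^{E_0(\rho)}=e^{E_0(\rho)-E_0(\rho_*)},\qquad e^{-(\rho_*-\rho)}\le\mu\le e^{-R_*(\rho_*-\rho)}\le1 .
$$

The method keeps messages of small weight in a {\it reserve} and the others in a {\it list}. The reserve is split level by level so that it stays below a barrier for every output sequence. This is in the spirit of Berlekamp's tables of winning states \cite{Ber} and of the level-by-level halving in \cite{CE}. The difference is that our barrier moves with the total size of the weights in the list. In the list, as in Berlekamp's three-message strategy, the second and third members are always opposed to the first.

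The first lemma describes the barrier. It is proved in the Appendix.

\medskip
{\bf Lemma 1.} {\it There exist $\varepsilon,b,\eta,\bar x\in(0,1/2]$, depending only on $p$, with $b\le a/2$ and $\bar x^{\,\varepsilon}\le1/2$, such that the function
$$
B(x,L)=\frac1{x(1-x^\varepsilon)+Lx^{1+\varepsilon}},\qquad0<x\le\bar x,\quad L\ge0,
$$
has the following property. Let $L,L^0,L^1\ge0$ and $u>0$ satisfy
\begin{equation}\label{Lcond}
\frac{L^0+L^1}2\le(1-a)L+b,\qquad\max\{L^0,L^1\}\le(1+\delta)L+2b,\qquad(1+L)u^{1+\varepsilon}\le\eta .
\end{equation}
Put $x=(1+\delta)u$ and $u'=x/(1-\delta)$. Then $u'\le\bar x$ and}
\begin{gather}
B(u',L)\le\min\{B(x,L^0),B(x,L^1)\},\label{B1}\\
B(u,L)+B(u',L)+2\le B(x,L^0)+B(x,L^1).\label{B2}
\end{gather}

Since $x^\varepsilon\le1/2$, we have
\begin{equation}\label{B3}
B(x,0)\ge\frac1x,\qquad B(x,L)\le\min\Bigl\{\frac2x,\ \frac1{(1+L)x^{1+\varepsilon}}\Bigr\}.
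\end{equation}

The second lemma gives the rule for the list. Fix an integer $r\ge54\beta/\tanh(2\beta/9)$. For a list with weights $x_1\ge\ldots\ge x_K$, $K\ge3$, put
$$
t_i=x_i^{(1+\rho)/r},\qquad U=e_3^{1/3},
$$
where $e_j$ is the $j$th elementary symmetric polynomial in $t_1,\ldots,t_K$. For the empty list put $U=0$.

\medskip
{\bf Lemma 2.} {\it There is $\gamma=\gamma(p)\in(0,1)$ with the following property. Every such list admits an assignment of bits in which members $2$ and $3$ get the same bit, and for which the value $U'$ after one channel use satisfies}
$$
\E (U')^r\le\mu U^r,\qquad\E (U')^j\le(1-\gamma)U^j,\quad1\le j<r .
$$

{\it Proof.} Give each three-element subset $J$ of the list the probability $\pi_J=e_3^{-1}\prod_{i\in J}t_i$. Put $\alpha_i=\sum_{J\ni i}\pi_J$ and $\zeta=1-\pi_{\{1,2,3\}}$. Then
$$
1\ge\alpha_1\ge\alpha_2\ge\ldots,\qquad\sum_i\alpha_i=3,\qquad\zeta\le\sum_{i\le3}(1-\alpha_i)\le3(1-\alpha_3).
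$$
Represent the bits by signs. For $3\le m\le K$ let $\sigma_i=1$ if $2\le i\le m$, and $\sigma_i=-1$ otherwise. The number $\bar\sigma=\sum_i\alpha_i\sigma_i$ is at most $\alpha_3$ for $m=3$. It equals $3-2\alpha_1\ge1$ for $m=K$, and it grows by at most $2\alpha_3$ when $m$ grows by one. Choose the smallest $m$ with $\bar\sigma\ge-\alpha_3$. Then
$$
|\bar\sigma|\le\alpha_3\le1-\zeta/3 .
$$

Let $\omega=\pm1$ represent the output. By \eqref{wx}, $t_i^r$ is multiplied by $\kappa e^{\beta\omega\sigma_i}$, where $\kappa=2\sqrt{pq}\,e^{E_0(\rho)}=\mu/\cosh(\beta/3)$. Put $\sigma_J=\sum_{i\in J}\sigma_i$. Under $\pi$ this variable has mean $\bar\sigma$, and $|\sigma_J-\bar\sigma|\le4$. Its variance is at most $\sum_J\pi_J(\sigma_J-1)^2\le16\zeta$, because $\sigma_{\{1,2,3\}}=1$. Using $e^v\le1+v+v^2$ for $|v|\le1$, we get
$$
(U'/U)^r=\kappa\Bigl(\sum_J\pi_Je^{\beta\omega\sigma_J/r}\Bigr)^{r/3}\le\kappa\exp\Bigl(\frac{\beta\omega\bar\sigma}3+\frac{6\beta^2\zeta}r\Bigr).
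$$
Put $\beta'=\beta(1-\zeta/3)/3\in[2\beta/9,\beta/3]$. By the choice of $r$,
$$
\ln\cosh(\beta/3)-\ln\cosh\beta'\ge\frac{\beta\zeta}9\tanh\frac{2\beta}9\ge\frac{6\beta^2\zeta}r .
$$
Therefore
$$
\E(U'/U)^j\le\mu^{j/r}\,\frac{\cosh(j\beta'/r)}{(\cosh\beta')^{j/r}} .
$$
For $j=r$ this is $\mu$. For $1\le j<r$ the fraction is less than one by strict convexity of $\ln\cosh$. By compactness this holds uniformly in $\beta'$. $\triangle$

\medskip
We now describe the method. Let $k_0=\lceil\log_2M\rceil$. During the first $k_0$ instants the messages are sent as distinct binary words. At instant $k_0$ all messages are in the reserve and the list is empty.

For $k\ge k_0$, just after $y_k$ is received, let $N_k(x)$ be the number of reserve messages of weight at least $x$, and put
$$
L_k=\frac{b\eta}3\sum_{i\in\rm list}x_i(k)^{3/4}.
$$
We maintain the following condition for every output sequence:
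\begin{equation}\label{inv}
\text{all reserve weights are at most }\bar x,\quad\text{and}\quad N_k(x)\le B(x,L_k)\ \text{ for all levels }x\le\bar x .
\end{equation}

At instant $k_0$ the level $x$ with index $d\in[0,k_0]$ contains at most
$$
\binom{k_0}d=\frac{2^{k_0}x_0}{x}\binom{k_0}dp_s^d(1-p_s)^{k_0-d}\le\frac{2Mx_0}x\cdot\frac C{\sqrt{k_0}}\le\frac{Cc_0}x
$$
messages. Summing a geometric progression gives $N_{k_0}(x)\le Cc_0/x$. Fix $c_0$ so small that $N_{k_0}(x)\le\bar x/x$ for all levels $x$. Then \eqref{inv} holds for $k=k_0$.

Assuming \eqref{inv} at instant $k$, we perform three operations.

\medskip
1. {\it Transfer.} Every reserve message whose weight satisfies $(1+L_k)x^{1+\varepsilon}>\eta$ moves to the list for good. Two fictitious members of the same weight are added to the list with it. They are never transmitted, but they are assigned bits and their weights change by the usual rule. Let $I_k=1$ if some message is transferred at instant $k$, and $I_k=0$ otherwise.

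Apply \eqref{inv} and \eqref{B3} at the smallest transferred weight. This shows that at most $1/\eta$ messages move. So the list gets at most $3/\eta$ new members, each of weight at most one.

\medskip
2. {\it Bits for the list.} If the list is nonempty, its bits are chosen by Lemma 2. This determines the values $L^0,L^1$ of $L_{k+1}$ for $y_{k+1}=0,1$. By \eqref{a} and the bound on the new members,
\begin{equation}\label{drift}
\frac{L^0+L^1}2\le(1-a)L_k+bI_k,\qquad\max\{L^0,L^1\}\le(1+\delta)L_k+2b .
\end{equation}

3. {\it Bits for the reserve.} Let $\tilde N\le N_k$ be the counting function of the reserve after the transfer. Take a level $u$ of instant $k$ and the next higher level $u'$. Then $x=(1+\delta)u=(1-\delta)u'$ is a level of instant $k+1$, and every such level arises in this way. Suppose that $g$ of the $\tilde N(u)-\tilde N(u')$ messages at level $u$ get the bit $0$. Then, regardless of the choices at other levels,
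$$
N_{k+1}(x)=\begin{cases}\tilde N(u')+g, & y_{k+1}=0,\\ \tilde N(u)-g, & y_{k+1}=1.\end{cases}
$$
If $(1+L_k)u^{1+\varepsilon}>\eta$, both numbers are zero. Otherwise Lemma 1 applies by \eqref{drift}, and $x\le u'\le\bar x$. Put $B_y=\lfloor B(x,L^y)\rfloor$. From \eqref{inv}, \eqref{B1} and \eqref{B2} we get
$$
\tilde N(u')\le\min\{B_0,B_1\},\qquad\tilde N(u)+\tilde N(u')\le B_0+B_1 .
$$
Choose $g=\min\{\tilde N(u),B_0\}-\tilde N(u')$. Then $0\le g\le\tilde N(u)-\tilde N(u')$, and $N_{k+1}(x)\le B_y$ when $y_{k+1}=y$. Hence \eqref{inv} holds at instant $k+1$.

\medskip
This defines the method for all $k$. At instant $n$ the receiver chooses a most likely genuine message.

\section{Proof of Theorem 2}

Put
$$
A=M^{-1}x_0^{-1-\rho}e^{-nE_0(\rho)},\qquad\Lambda(v)=\min\{\sqrt\ell,\,1/v\},\qquad\Lambda(0)=\sqrt\ell .
$$
We have $\Lambda(v)\asymp\sqrt\ell/(1+v\sqrt\ell)$ and $\rho(\rho_*-\rho)\asymp\min\{\rho,\rho_*-\rho\}$. Therefore
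\begin{equation}\label{PsiA}
\Psi(M,n,\rho)\asymp A\,\bigl[\Lambda(\rho)+\Lambda(\rho_*-\rho)\bigr].
\end{equation}
The reserve will contribute the first term, and the list the second.

\medskip
{\it The number of transfers.} We show that
\begin{equation}\label{count}
\sum_{k=k_0}^n\E I_k\le C\sqrt\ell .
\end{equation}
The sum is at most $S_1+S_2$, where
$$
S_1=\sum_{k=k_0}^n\P\{I_k=1,\ L_k\le1\},\qquad S_2=\sum_{k=k_0}^n\P\{L_k>1\}.
$$
A message transferred while $L_k\le1$ has weight at least $\eta/2$, and no message is transferred twice. The maximal inequality for nonnegative martingales gives $S_1\le2Mx_0/\eta\le C\sqrt\ell$. By \eqref{drift} and $b\le a/2$,
$$
\E(L_{k+1}\mid y^k)-L_k\le-\frac a2\,{\bf1}\{L_k>1\}+\frac a2\,I_k{\bf1}\{L_k\le1\}.
$$
Take expectations and sum over $k$. Since $L_{k_0}=0$ and $L_{n+1}\ge0$, we get $S_2\le S_1$. This proves \eqref{count}.

\medskip
{\it The shape of the list.} Order a nonempty list so that $d_1\le d_2\le\ldots$, and let $d_{(i)}'$ be the ordered values after one channel use. We claim that always $d_3\le d_2+1$, as in the three-message strategy of \cite{Ber}.

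Adding three members with a common value $d$ preserves this property. If the list was empty or $d\le d_2$, the new second and third values coincide. If $d>d_2$, the second value is unchanged and the third does not increase.

A channel use also preserves it. If $d_3=d_2$, or if members $2,3$ agree with the output, then $d'_{(3)}\le d_2+1\le d'_{(2)}+1$. In the remaining case $d_3=d_2+1$ and both members disagree with the output. Then $d'_{(2)}\ge d_2+1$ and $d'_{(3)}\le d_2+2$. The claim follows.

Consequently $t_2\le e^{2\beta/r}t_3\le2t_3$. Put $Y=t_2+\ldots+t_K$, so that $t_2\le2Y/3$. Then
$$
\sum_{2\le i<j}t_it_j\ge\frac{Y^2-t_2Y}2\ge\frac{Y^2}6 .
$$
Moreover, the sum of all $t_i$ except any two is at least $Y-t_2\ge Y/3$. Hence $e_3\ge t_1Y^2/6$ and $3e_3\ge Y^3/18$, which gives
\begin{equation}\label{shape}
t_1Y^2\le6U^3,\qquad Y\le4U .
\end{equation}

{\it The effect of a transfer.} Let $U_k'$ and $U_k$ be the values of $U$ before and after the transfer at instant $k$. We show that
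\begin{equation}\label{jump}
U_k\le U_k'+CI_k .
\end{equation}
Let $\Sigma$ be the sum of $t_i$ over the new members. Then $\Sigma\le3/\eta$, which settles the case where the old list is empty.

Otherwise $k>k_0$. A message transferred at instant $k$ was not transferred at instant $k-1$. Since $\varepsilon\le1/2$, its weight is at most $2(1+L_{k-1})^{-2/3}$. By \eqref{drift}, the largest weight in the old list is at most $CL_k^{4/3}\le C(1+L_{k-1})^{4/3}$. Thus $t_1\Sigma^2\le C$, where $t_1$, $Y$ and $e_j$ now refer to the old list.

We have $e_1=t_1+Y$ and $e_2\le t_1Y+Y^2$. By \eqref{shape},
$$
t_1Y\Sigma=\sqrt{t_1Y^2}\,\sqrt{t_1\Sigma^2}\le C(U_k')^{3/2}.
$$
Therefore
$$
U_k^3\le e_3+e_2\Sigma+e_1\Sigma^2+\Sigma^3\le(U_k')^3+C\bigl[(U_k')^2+(U_k')^{3/2}+U_k'+1\bigr]\le(U_k'+C)^3,
$$
which is \eqref{jump}.

\medskip
{\it Moments of $U$.} Put $m_j(k)=\E U_k^j$ for $1\le j\le r$, with the conventions $m_0(k)=0$ and $m_j(k_0-1)=0$. By \eqref{jump}, $U_k^j\le(U_k')^j+C[(U_k')^{j-1}+I_k]$ for $2\le j\le r$. Together with \eqref{jump} itself and Lemma 2, this gives
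$$
m_j(k)\le\mu_j\,m_j(k-1)+C_1m_{j-1}(k-1)+C_1\E I_k,\qquad1\le j\le r,
$$
where $\mu_r=\mu$ and $\mu_j=1-\gamma$ for $j<r$. Hence $H_k=\sum_{j=1}^r(2C_1/\gamma)^{r-j}m_j(k)$ satisfies
$$
H_k\le\nu H_{k-1}+C\E I_k,\qquad\nu=\max\{\mu,\,1-\gamma/2\}\le1-c(\rho_*-\rho).
$$
We iterate this, and use either \eqref{count} or $I_k\le1$. The result is
\begin{equation}\label{moment}
\E U_n^r\le C\sum_{k=k_0}^n\nu^{n-k}\E I_k\le C\Lambda(\rho_*-\rho).
\end{equation}

{\it The error probability.} Adding fictitious members cannot decrease $\Delta$. So, after the transfer at instant $n$, formula \eqref{wx} gives
$$
\Pe(M,n,p)\le A\,\E\Bigl[\sum_{j\in\rm reserve}x_j(n)^{1+\rho}+\sum_{i\ge2}t_i^r\Bigr].
$$
The second sum is at most $Y^r\le(4U_n)^r$, so \eqref{moment} applies to it.

Reserve weights are at most one, so the mean of the first sum is at most $Mx_0\le C\sqrt\ell$. Also, by \eqref{inv} and \eqref{B3}, a level $x$ contains at most $2/x$ reserve messages. Thus for $\rho>0$ the first sum is at most $2/(1-z^{s\rho})\le C/\rho$. Its mean is therefore at most $C\Lambda(\rho)$. In view of \eqref{PsiA}, Theorem 2 is proved. $\triangle$

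\section{Proof of Theorem 1}

Now $\rho$ is the maximizer in Theorem 1. With $D=E_0'(\rho)$ we have
\begin{equation}\label{opt}
nD\le\ell\ \text{ if }\rho=0,\qquad nD=\ell\ \text{ if }0<\rho<\rho_*,\qquad nD\ge\ell\ \text{ if }\rho=\rho_* .
\end{equation}
If $\ell\le R_*n$, then $\rho=\rho_*$, so \eqref{low} follows from \eqref{main}.

The upper bound in \eqref{main} is Theorem 2 when $n\ge k_0$. If $n<k_0$, then $\ell>n\ln2>nE_0'(0)$. In this case $\rho=0$ and $\Psi=1$, and the bound is trivial.

For the lower bound, fix an arbitrary transmission method and keep the weights $x_j(k)$ of \S\,3. We may assume $M\ge M_0$ for any constant $M_0=M_0(p)$. Indeed, if $3\le M<M_0$, then \eqref{super} and the Proposition give $\Pe(M,n,p)\ge c\lambda^n$, while $\Psi\le M^\rho e^{-nE_0(\rho)}\le M_0^{\rho_*}\lambda^n$.

\medskip
{\it Occupation of the levels.} Let $Z_k(x)$ be the number of messages at a level $x$ of instant $k$, and let $d$ be the index of this level. For every method,
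$$
\E Z_k(x)=\frac{Mx_0}x\binom kdp_s^d(1-p_s)^{k-d},\qquad\ln x=\ln x_0+kD-2s\beta(d-p_sk).
$$
Suppose that $|kD-\ell|\le2\sqrt\ell$ and $|\ln x|\le\sqrt\ell$. For large $M_0$ we then have $k\asymp\ell$ and $|d-p_sk|\le C\sqrt k$. Stirling's formula, which is uniform in $p_s\in[p,1/2]$, gives
\begin{equation}\label{local}
\E Z_k(x)\ge c_2/x
\end{equation}
with some $c_2=c_2(p)>0$.

Let $u_k$ be the largest level of instant $k$ not exceeding $c_2/3$. Then $zc_2/3\le u_k\le c_2/3$. Increasing $M_0$, we may assume $|\ln u_k|\le\sqrt\ell/2$. Put $k_1=\lfloor\ell/D\rfloor$.

\medskip
{\it First bound.} We show that
\begin{equation}\label{first}
\Pe(M,n,p)\ge cA\Lambda(\rho_*-\rho)\qquad\text{if }\rho>0 .
\end{equation}
Put $T=\lceil\Lambda(\rho_*-\rho)\rceil$, and consider the $T$ instants $k_1-T<k\le k_1$. By \eqref{opt} they do not exceed $n$. They satisfy $|kD-\ell|\le2\sqrt\ell$, so $\E Z_k(u_k)\ge3$. They also satisfy $\mu^{n-k}\ge1/e$, because either $\mu=1$, or $k_1=n$ and $n-k\le1/(\rho_*-\rho)$.

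Go through these instants in increasing order. At instant $k$, form as many disjoint triples as possible from the messages at level $u_k$ that have not been used before. Make the choice by a fixed rule depending only on $y^k$. Let $K_k$ be the number of triples formed. At most two unused messages then remain at level $u_k$.

Consider a message used at an instant $i\le k$. By \eqref{a} and Markov's inequality, its conditional probability, given $y^i$, of being at level $u_k$ at instant $k$ is at most
$$
(u_i/u_k)^{3/4}(1-a)^{k-i}\le z^{-1}(1-a)^{k-i}.
$$
Therefore
$$
3\le\E Z_k(u_k)\le2+\frac3z\sum_{k_1-T<i\le k}(1-a)^{k-i}\,\E K_i .
$$
Summing over $k$, we obtain
\begin{equation}\label{triples}
\sum_k\E K_k\ge\frac{az}3\,T .
\end{equation}

The three messages of a triple $J$ formed at instant $k$ have a common value $w=e^{-kE_0(\rho)}(u_k/x_0)^{1+\rho}$. Given $y^k$, the rest of the method, restricted to $J$, is a method of length $n-k$ for three messages. By the Proposition,
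$$
\E\bigl(\Delta_J(n)\mid y^k\bigr)\ge cw\lambda^{n-k}.
$$
For every output sequence all the triples are disjoint. Hence \eqref{super} and \eqref{triples} give
$$
\frac1M\E\Delta(n)\ge cA\sum_k\mu^{n-k}u_k^{1+\rho}\,\E K_k\ge cAT,
$$
which proves \eqref{first}.

\medskip
{\it Second bound.} We show that
\begin{equation}\label{second}
\Pe(M,n,p)\ge cA\Lambda(\rho)\qquad\text{if }\rho<\rho_* .
\end{equation}
If $\rho>0$, then $n=k_1$. If $\rho=0$, then $n\le k_1$, the number $A$ does not depend on $n$, and $\Pe(M,n,p)\ge\Pe(M,k_1,p)$. So in both cases we may take $n=k_1$.

Consider the levels $v_i=u_nz^{si}$ for integers $0\le i\le\Lambda(\rho)/(4\beta)$. They satisfy $|\ln v_i|\le\sqrt\ell$ and $v_i^\rho\ge e^{-1/2}u_n^\rho\ge c$. By \eqref{local} and $c_2/v_i\ge3$,
$$
\E Z_n(v_i)-1\ge\frac{2c_2}{3v_i}.
$$
Applying \eqref{super} to the sets of messages at these levels, we get
$$
\frac1M\E\Delta(n)\ge A\sum_i\bigl(\E Z_n(v_i)-1\bigr)v_i^{1+\rho}\ge cA\sum_iv_i^\rho\ge cA\Lambda(\rho),
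$$
which proves \eqref{second}.

For $0<\rho<\rho_*$ both bounds apply. At either endpoint, the bound that applies contains $\Lambda(0)$, the larger of the two terms in \eqref{PsiA}. Thus $\Pe(M,n,p)\ge c\Psi(M,n,\rho)$ in all cases. $\triangle$

\bigskip
\hfill{\large\sl APPENDIX}

\medskip
{\bf Proof of Lemma 1.} We choose $\varepsilon\le1/2$ below, then put
$$
b=a\varepsilon/4,\qquad\bar x^{\,\varepsilon}=\min\{\delta_*,1/2\},
$$
and choose $\eta$ last. By \eqref{Lcond} we have $u\le\sqrt\eta$. So $u'\le\sqrt\eta/z\le\bar x$ for small $\eta$.

To prove \eqref{B1}, use $2b\le1$, $(u')^\varepsilon\le\delta$ and $1+\delta\le1/(1-\delta)$. For $y=0,1$ they give
$$
\frac1{B(x,L^y)}\le x+(1+\delta)Lx^{1+\varepsilon}\le u'\bigl(1-(u')^\varepsilon\bigr)+L(u')^{1+\varepsilon}=\frac1{B(u',L)} .
$$

To prove \eqref{B2}, put $\tau=(L-1)x^\varepsilon\ge-1/2$ and $\psi=\xi^{-\varepsilon}\ge1/2$. The points $u,u'$ are the two values of $x/\xi$. Hence $\tau\psi\ge-1/2$ and
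$$
\frac x2\bigl[B(u,L)+B(u',L)\bigr]=\E\frac\xi{1+\tau\psi}.
$$
We use the identity
$$
\frac1{1+\tau\psi}=\frac1{1+\tau}+\frac{\tau(1-\psi)}{(1+\tau)^2}+\frac{\tau^2(1-\psi)^2}{(1+\tau)^2(1+\tau\psi)} .
$$
Here $|\tau|/(1+\tau\psi)\le2$ and $1-\psi=\varepsilon\ln\xi+O(\varepsilon^2)$, uniformly for $\xi\in[2p,2q]$. Since $\E\xi=1$, it follows that
\begin{equation}\label{par}
\frac x2\bigl[B(u,L)+B(u',L)\bigr]\le\frac1{1+\tau}+\frac{\varepsilon D\tau+C_2\varepsilon^2|\tau|}{(1+\tau)^2},
\end{equation}
where $C_2$ depends only on $p$.

On the other hand, $B(x,\cdot)$ is convex. Bounding it from below by its tangent at $L$ and using \eqref{Lcond}, we obtain
\begin{equation}\label{chi}
\frac x2\bigl[B(x,L^0)+B(x,L^1)\bigr]\ge\frac1{1+\tau}+\frac{x^\varepsilon(aL-b)}{(1+\tau)^2}.
\end{equation}
Choose $\varepsilon=\min\{a/4,\,a/(4C_2)\}$. By \eqref{a}, the right-hand side of \eqref{chi} exceeds that of \eqref{par} by at least
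$$
\frac{x^\varepsilon}{(1+\tau)^2}\Bigl[(a-\varepsilon D-C_2\varepsilon^2)L+\varepsilon D-C_2\varepsilon^2-b\Bigr]\ge\frac{a\varepsilon}2\cdot\frac{(1+L)x^\varepsilon}{(1+\tau)^2}.
$$
Put $V=(1+L)x^\varepsilon$. Then $0<1+\tau\le1+V$ and $xV\le4\eta$. Also $V/x\ge x^{-1/2}$ and $x\le2\sqrt\eta$. Therefore
\begin{align*}
B(x,L^0)+B(x,L^1)-B(u,L)-B(u',L)&\ge\frac{a\varepsilon V}{x(1+V)^2}\ge\frac{a\varepsilon}4\min\Bigl\{\frac Vx,\ \frac1{xV}\Bigr\}\\
&\ge\frac{a\varepsilon}4\min\Bigl\{(2\sqrt\eta\,)^{-1/2},\ \frac1{4\eta}\Bigr\}.
\end{align*}
For sufficiently small $\eta=\eta(p)$ the last expression is at least $2$. $\triangle$

\begin{thebibliography}{99}

\bibitem{Ber} Berlekamp, E.R., Block Coding with Noiseless Feedback, {\it PhD Thesis}, MIT, 1964.

\bibitem{Bur22} Burnashev, M.V., On the Reliability Function for a BSC with Noiseless Feedback at Zero Rate, {\it Probl. Peredachi Inf.}, 2022, vol.~58, no.~3, pp.~3--17.

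\bibitem{Dob} Dobrushin, R.L., An Asymptotic Bound for the Error Probability in Transmission over a Memoryless Channel with Feedback, {\it Problemy Kibernetiki}, 1962, vol.~8, pp.~161--168.

\bibitem{SGB} Shannon, C.E., Gallager, R.G., and Berlekamp, E.R., Lower Bounds to Error Probability for Coding on Discrete Memoryless Channels. I, II, {\it Inform. Control}, 1967, vol.~10, pp.~65--103, 522--552.

\bibitem{NZ} Nakibo\u{g}lu, B. and Zheng, L., Error-and-Erasure Decoding for Block Codes with Feedback, arXiv:0903.4386.

\bibitem{Zig70} Zigangirov, K.Sh., Upper Bounds for the Error Probability for Channels with Feedback, {\it Probl. Inf. Transm.}, 1970, vol.~6, no.~2, pp.~159--163.

\bibitem{Bur88} Burnashev, M.V., On the Reliability Function of a Binary Symmetrical Channel with Feedback, {\it Probl. Inf. Transm.}, 1988, vol.~24, no.~1, pp.~1--7.

\bibitem{Zig76} Zigangirov, K.Sh., On the Number of Correctable Errors for Transmission over a Binary Symmetrical Channel with Feedback, {\it Probl. Inf. Transm.}, 1976, vol.~12, no.~2, pp.~85--97.

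\bibitem{Zong} Zong, Y., Fixed-Length Feedback Reliability of Finite Discrete Memoryless Channels, 2026, arXiv:2612.28071.

\bibitem{Eli} Elias, P., Coding for Noisy Channels, {\it IRE Conv. Rec.}, 1955, part~4, pp.~37--46.

\bibitem{AW} Altu\u{g}, Y. and Wagner, A.B., On Exact Asymptotics of the Error Probability in Channel Coding: Symmetric Channels, arXiv:1908.11419.

\bibitem{CE} Cooper, J.N. and Ellis, R.B., Linearly Bounded Liars, Adaptive Covering Codes, and Deterministic Random Walks, arXiv:0909.0029.

\end{thebibliography}

\end{document}
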